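\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{pro}{Proposition}
\newtheorem{defin}{Definition}

\begin{document}
\title{The Lov\'{a}sz Hinge: A Short Proof by Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A loss that judges $p$ binary predictions jointly is a set function of the
mistakes, and training with it calls for a convex surrogate. For submodular
losses, Yu and Blaschko proposed the Lov\'{a}sz hinge. They showed that it is
convex, that it agrees with the loss at the vertices of the unit cube, and that a
cutting plane costs $\mathcal{O}(p\log p)$ time and $\mathcal{O}(p)$ oracle calls.
Their proof imports the greedy theorem for submodular polyhedra. We give a
self-contained proof whose one substantial step is an induction: subtract the
smallest weight from all weights, then delete the element that carried it. It
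needs no polyhedron, feasibility lemma, summation by parts or exchange identity.
The same step shows that the hinge is the largest convex extension on the cube.
We also shorten the accompanying results on slack rescaling, margin rescaling and
the Jaccard loss.
\end{abstract}}
\maketitle

\section{Introduction}
\IEEEPARstart{M}{any} learning systems output a set of binary decisions whose
quality is measured as a whole. The cost of one mistake then depends on which
other mistakes were made, and empirical risk minimization needs a convex surrogate
that respects this dependence.

Margin and slack rescaling~\cite{tsoch} supply such surrogates, at the price of a
maximization over all subsets of the predictions. Yu and Blaschko~\cite{yb}
introduced the Lov\'{a}sz hinge, which maximizes over permutations instead. Their
main theorem \cite[Propositions~6 and~7, Section~4.3]{yb} is that, for a
non-negative submodular loss vanishing on the empty set, monotone or not, the
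hinge (i)~is convex, (ii)~is an extension of the loss, and (iii)~has a value and a
cutting plane computable in $\mathcal{O}(p\log p)$ time with $\mathcal{O}(p)$
oracle calls. The hinge has since been applied to image
segmentation~\cite{berman}, and its statistical consistency is analyzed
in~\cite{ffn}.

Claim~(i) is immediate from the definition. Claims~(ii) and~(iii) rest on the fact
that the maximum over permutations is attained by sorting, a form of the greedy
theorem of Edmonds~\cite{edmonds,lovasz83}. In~\cite{yb} this fact is obtained by
quoting that theorem together with results on extreme points and linear programs.

Several proofs of the fact are known. The standard one first shows that every
vector of marginal gains satisfies the subset constraints of a
polyhedron~\cite{edmonds,shapley}, and then passes to real weights by duality or
summation by parts \cite[Propositions~5 and~8]{bach}. A folklore proof swaps
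adjacent elements, using the exchange identity familiar from submodular
minimization~\cite{iff}. The closely related convexity of the Choquet integral has
elementary proofs by uncrossing \cite[Section~3]{lovasz25} and by dyadic
induction~\cite{alfonsi}. These two also cover infinite base sets, and both pass
through an approximation argument.

In this work, we prove the fact by deleting one element at a time. A common shift
of the weights affects all permutations equally, so the smallest weight may be
taken to be zero. An element of weight zero contributes nothing, and removing it
can only raise the marginal gains of the others. The pattern of subtracting a
uniform weight and discarding a zero-weight element is borrowed from the
local-ratio method of Bar-Yehuda and Even~\cite{bye}. The theorem belongs to the
authors cited above, and our contribution is only the shorter route to it. No
cited result is used in our proofs.

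Section~\ref{sec:loss} fixes notation, and Section~\ref{sec:existing} defines
extensions and treats the two rescalings. Section~\ref{sec:hinge} contains the
complete proof of the main theorem, which consists of
Propositions~\ref{pro:sort}, \ref{pro:main} and~\ref{pro:cut}.
Section~\ref{sec:jaccard} covers the Jaccard loss, and
Section~\ref{sec:discussion} compares the argument with its shortest predecessors.

\section{Submodular Loss Functions}\label{sec:loss}
Let $V=\{1,\dots,p\}$ and fix a ground truth $y\in\{-1,+1\}^p$. A prediction
$\tilde y\in\{-1,+1\}^p$ incurs the loss
\begin{equation}
\Delta(y,\tilde y)=l(\{i : \tilde y^i\neq y^i\}),
\end{equation}
where $l:2^V\to\mathbb{R}_+$ may depend on $y$. Predictions are the signs of a
score vector $g\in\mathbb{R}^p$. We write surrogates as functions of the vector
$s$ with coordinates
\begin{equation}\label{eq:s}
s^i=1-g^iy^i,
\end{equation}
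which we call weights. This change of variables is an affine bijection, so
convexity in $s$ and in $g$ are equivalent. We write $1_A$ for the indicator
vector of $A\subseteq V$, and $t_+=\max(t,0)$, applied to vectors coordinatewise.

\subsection{Set Functions and Submodularity}
For $i\notin A$, let $l(i\mid A)=l(A\cup\{i\})-l(A)$ be the marginal gain of $i$.

\begin{defin}
The function $l$ is \textbf{increasing} if all its marginal gains are
non-negative. It is \textbf{submodular} if
\begin{equation}\label{eq:dr}
l(i\mid A)\le l(i\mid B)\quad\text{whenever } B\subseteq A,\ i\notin A.
\end{equation}
\end{defin}
The other customary definition, $l(X)+l(Y)\ge l(X\cup Y)+l(X\cap Y)$, is
equivalent. It gives~\eqref{eq:dr} on taking $X=B\cup\{i\}$ and $Y=A$.

\section{Existing Convex Surrogates}\label{sec:existing}
We recover here \cite[Propositions~1 and~2]{yb}; see also~\cite{blaschko} on the
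rescalings as extensions. Submodularity is not assumed in this section.

\subsection{Extension}
\begin{defin}[\cite{yb}]
A surrogate $F:\mathbb{R}^p\to\mathbb{R}$ is an \textbf{extension} of $l$ if
$F(1_A)=l(A)$ for every $A\subseteq V$.
\end{defin}
At $s=1_A$ the scores indexed by $A$ are zero, and they count as mistakes. Slack
and margin rescaling are the convex functions
\begin{align}
\mathbf{S}(s)&=\max_{\tilde y}\ \Delta(y,\tilde y)
   \bigl(1+\langle g,\tilde y-y\rangle\bigr),\\
\mathbf{M}(s)&=\max_{\tilde y}\ \bigl(\Delta(y,\tilde y)
   +\langle g,\tilde y-y\rangle\bigr).
\end{align}
If $s=1_A$ and $\tilde y$ is wrong exactly on $B$, then
\begin{equation}\label{eq:vertex}
\langle g,\tilde y-y\rangle=-2\sum_{i\in B}(1-s^i)=-2|B\setminus A|.
\end{equation}

\subsection{Slack rescaling}
\begin{pro}
$\mathbf{S}$ is an extension of $l$ iff $l$ is increasing.
\end{pro}
\begin{proof}
By~\eqref{eq:vertex}, $\mathbf{S}(1_A)=\max_B l(B)(1-2|B\setminus A|)$. Since
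$l\ge0$, the terms with $B\not\subseteq A$ are non-positive and can be dropped.
Hence $\mathbf{S}(1_A)=\max_{B\subseteq A}l(B)$.
\end{proof}

\subsection{Margin rescaling}
\begin{pro}
$\mathbf{M}$ is an extension of $l$ iff all marginal gains of $l$ lie in $[0,2]$.
In particular, if $l$ is increasing, then margin rescaling of $\gamma l$ is an
extension of $\gamma l$ for all sufficiently small $\gamma>0$.
\end{pro}
\begin{proof}
By~\eqref{eq:vertex}, $\mathbf{M}(1_A)=\max_B\,(l(B)-2|B\setminus A|)$, and the
term $B=A$ equals $l(A)$. So $\mathbf{M}$ is an extension iff
$l(B)\le l(A)+2|B\setminus A|$ for all $A,B$. Pairs differing in one element,
taken in both orders, give the stated bounds. Conversely, those bounds give
$l(B)\le l(A\cup B)\le l(A)+2|B\setminus A|$.
\end{proof}

\section{Lov\'{a}sz Hinge}\label{sec:hinge}
Throughout this section, $l$ is non-negative and submodular with
$l(\emptyset)=0$. This normalization enters~\cite{yb} through its Proposition~3.
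It is necessary for the extension property, because the hinge vanishes at $s=0$.

\subsection{Lov\'{a}sz extension}
For a permutation $\pi=(\pi_1,\dots,\pi_p)$ of $V$, let $P_\pi(i)$ be the set of
elements listed before $i$, and put
\begin{equation}
\mu_\pi^i=l(i\mid P_\pi(i)),\qquad H_\pi(s)=\sum_{i\in V}s^i\mu_\pi^i .
\end{equation}
Consecutive marginal gains telescope, so
\begin{equation}\label{eq:tel}
H_\pi(1_A)=l(A)\quad\text{if $A$ is an initial segment of $\pi$.}
\end{equation}
A permutation $\sigma$ \emph{sorts} $s$ if
$s^{\sigma_1}\ge\dots\ge s^{\sigma_p}$, with ties broken arbitrarily. The value
$H_\sigma(s)$ is the Lov\'{a}sz extension of $l$ at $s$~\cite{lovasz83}.

\begin{pro}[Sorting is optimal]\label{pro:sort}
If $\sigma$ sorts $s\in\mathbb{R}^p$, then $H_\pi(s)\le H_\sigma(s)$ for every
permutation $\pi$.
\end{pro}
\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. Let $a=\sigma_p$.
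By~\eqref{eq:tel}, subtracting $s^a1_V$ from $s$ subtracts $s^al(V)$ from both
sides, so we may assume $s^a=0$ and $s\ge0$. Let a prime denote deletion of $a$.
Then
\[
H_\pi(s)\ \le\ H_{\pi'}(s')\ \le\ H_{\sigma'}(s')\ =\ H_\sigma(s).
\]
The first step holds by~\eqref{eq:dr}: the term of $a$ is zero, and every other
element has non-negative weight and can only lose a predecessor. The second is the
induction hypothesis for $l$ restricted to $V\setminus\{a\}$. The third holds
because $s^a=0$ and $a$ precedes nothing in $\sigma$.
\end{proof}
Thus the Lov\'{a}sz extension equals $\max_\pi H_\pi$. In particular, it is
independent of the tie-breaking and is convex.

\subsection{Lov\'{a}sz hinge}
\begin{defin}[\cite{yb}]
The two forms of the \textbf{Lov\'{a}sz hinge} are
\begin{align}
\mathbf{L}_1(s)&=\max_\pi H_\pi(s_+)&&\text{for increasing $l$},\\
\mathbf{L}_2(s)&=\max_\pi\,\bigl(H_\pi(s)\bigr)_+&&\text{for general $l$}.
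\end{align}
\end{defin}
We write $\mathbf{L}$ for either form. Since $t\mapsto t_+$ is non-decreasing, a
permutation $\sigma$ that sorts $s$ also sorts $s_+$, and
Proposition~\ref{pro:sort} gives
\begin{equation}\label{eq:sorted}
\mathbf{L}_1(s)=H_\sigma(s_+),\qquad
\mathbf{L}_2(s)=\bigl(H_\sigma(s)\bigr)_+ .
\end{equation}

\begin{pro}[Main theorem, parts (i) and (ii)]\label{pro:main}
$\mathbf{L}$ is convex on $\mathbb{R}^p$ and is an extension of $l$.
\end{pro}
\begin{proof}
For increasing $l$, each $H_\pi(s_+)$ is a non-negative combination of the convex
functions $(s^i)_+$. Each $(H_\pi(s))_+$ is a maximum of two linear functions. So
$\mathbf{L}$ is a maximum of convex functions, hence convex.

A permutation listing $A$ first sorts $1_A$. Equations~\eqref{eq:sorted}
and~\eqref{eq:tel}, with $l(A)\ge0$, give $\mathbf{L}(1_A)=l(A)$.
\end{proof}

Submodularity is exactly what the extension property requires
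(cf.~\cite{ichiishi}). Given $B\subseteq A$ and $i\notin A$, let $\pi$ list $B$,
then $A\setminus B$, then $i$. If $\mathbf{L}$ is an extension, then
\[
l(B)+l(i\mid A)=H_\pi(1_{B\cup\{i\}})\le l(B\cup\{i\}),
\]
which is~\eqref{eq:dr}.

Deletion also proves the convex closure property, which is quoted in
\cite[Lemma~1]{yb}.

\begin{pro}[Largest convex extension]\label{pro:closure}
If $G:[0,1]^p\to\mathbb{R}$ is convex and $G(1_A)\le l(A)$ for all $A$, then
$G\le\mathbf{L}$ on $[0,1]^p$.
\end{pro}
\begin{proof}
Let $\sigma$ sort $s\in[0,1]^p$. By~\eqref{eq:sorted} it suffices to show
$G(s)\le H_\sigma(s)$. We use induction on $p$, the case $p=0$ being the
hypothesis. Put $a=\sigma_p$ and write $s=s^a1_V+(1-s^a)r$, taking $r=0$ if
$s^a=1$. Then $r\in[0,1]^p$, $r^a=0$, and $\sigma$ sorts $r$. Induction on the
face where coordinate $a$ vanishes gives
$G(r)\le H_{\sigma'}(r')=H_\sigma(r)$. By convexity and~\eqref{eq:tel},
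\[
G(s)\le s^al(V)+(1-s^a)H_\sigma(r)=H_\sigma(s).\qedhere
\]
\end{proof}
Hence $\mathbf{L}$ dominates $\mathbf{S}$ and $\mathbf{M}$ on the cube whenever
they are extensions of $l$, which is \cite[Proposition~9]{yb}. The proviso is
needed, since a rescaling that is not an extension exceeds $l$ at some vertex.

\subsection{Complexity of subgradient computation}
\begin{pro}[Main theorem, part (iii)]\label{pro:cut}
Given $s\in\mathbb{R}^p$, one can compute in $\mathcal{O}(p\log p)$ time, with
$p$ oracle calls to $l$, a vector $v$ such that
\begin{equation}\label{eq:cut}
\langle v,s\rangle=\mathbf{L}(s),\qquad
\langle v,t\rangle\le\mathbf{L}(t)\quad\forall t\in\mathbb{R}^p .
\end{equation}
\end{pro}
\begin{proof}
Sort $s$ to obtain $\sigma$, and evaluate $l$ on the $p$ non-empty initial
segments of $\sigma$ to obtain $\mu_\sigma$.

For $\mathbf{L}_1$, set $v^i=\mu_\sigma^i$ if $s^i>0$ and $v^i=0$ otherwise. As
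$0\le v\le\mu_\sigma$, we have
$\langle v,t\rangle\le H_\sigma(t_+)\le\mathbf{L}_1(t)$.

For $\mathbf{L}_2$, set $v=\mu_\sigma$ if $H_\sigma(s)>0$ and $v=0$ otherwise.
Then $\langle v,t\rangle\le(H_\sigma(t))_+\le\mathbf{L}_2(t)$.

In both cases equality holds at $t=s$, by~\eqref{eq:sorted}.
\end{proof}
Equation~\eqref{eq:cut} gives the value of the hinge and a cutting plane that is
tight at $s$. By~\eqref{eq:s}, the vector $(-y^iv^i)_{i\in V}$ is a subgradient
with respect to the scores $g$.

\section{Jaccard Loss}\label{sec:jaccard}
Suppose that $T=\{i:y^i=+1\}$ is non-empty. A prediction that is wrong exactly on
$A$ has positive set $\tilde T=T\mathbin{\triangle}A$, so its Jaccard loss is
\begin{equation}
l_J(A)=1-\frac{|T\cap\tilde T|}{|T\cup\tilde T|}=\frac{|A|}{|T\cup A|}.
\end{equation}
Submodularity is verified in \cite[Section~5]{yb} by separate calculations for
false positives and false negatives. Broder's random-order description of the
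Jaccard index~\cite{broder} avoids both.

\begin{pro}
$l_J$ is increasing and submodular.
\end{pro}
\begin{proof}
Order $V$ uniformly at random, and let $R$ be the initial segment ending at the
first element of $T$. The first element of $T\cup A$ is uniform on that set, and
it belongs to $A$ iff $A$ meets $R$. So $l_J(A)=\Pr(A\cap R\neq\emptyset)$, and
\[
l_J(i\mid A)=\Pr(i\in R,\ A\cap R=\emptyset).
\]
This is non-negative and does not increase as $A$ grows.
\end{proof}
Since $l_J(\emptyset)=0$, all of Section~\ref{sec:hinge} applies to $l_J$.

\section{Discussion \& Conclusion}\label{sec:discussion}
We have proved the main theorem of~\cite{yb} from the definitions, for both forms
of the hinge and on all of $\mathbb{R}^p$. Submodularity is invoked once, in the
first inequality of the proof of Proposition~\ref{pro:sort}. We compare that proof
with the two shortest earlier ones known to us, each in its leanest form.

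Stripped of polyhedra, the standard proof has two stages. The first establishes
$H_\pi(1_A)\le l(A)$ for every $A$, by induction or by a telescoping comparison; a
compact recent version appears in the proof of \cite[Lemma~10]{chen}. The second
expands
\[
s=s^{\sigma_p}1_V+\sum_{k<p}(s^{\sigma_k}-s^{\sigma_{k+1}})\,
1_{\{\sigma_1,\dots,\sigma_k\}}
\]
and compares $H_\pi$ with $H_\sigma$ term by term, treating the first coefficient
separately because it may be negative. Proposition~\ref{pro:sort} runs an
induction about as long as the first stage, but with real weights, so the second
stage is not needed. The subset inequality becomes the special case $s=1_A$. The
two proofs are related: the successive shifts in our induction are the
coefficients above, that is, Edmonds' dual variables, but they never have to be
written down or checked.

The exchange proof considers an element $b$ immediately followed by $a$, both
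preceded by a set $P$. It verifies that swapping them changes $H_\pi(s)$ by
\[
(s^a-s^b)\bigl(l(a\mid P)-l(a\mid P\cup\{b\})\bigr),
\]
and then argues that swaps of non-negative gain lead from $\pi$ to $\sigma$, ties
included. The identity is needed because one marginal gain rises while another
falls. Under deletion all the remaining marginal gains move in the same direction,
so nothing has to be balanced or computed.

Both earlier proofs are already short, and the saving over each is one step. An
argument as elementary as ours may have been noticed before, although we know of
no source for it. Relative to~\cite{yb}, it replaces all of the imported
polyhedral theory.

\end{document}
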